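# Optimal Rates for Phase-Type Fitting of Scale Functions and Optimal Dividend Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egami and Yamazaki (2010) proposed to solve de Finetti's dividend problem by replacing a spectrally negative Lévy process with one that has phase-type jumps. We determine the worst-case accuracy of this method with $n$ phases. For every such Lévy process and every positive discount rate, the exponentially normalized scale function can be fitted within $C/\sqrt n$ on the whole half-line, where $C$ is an absolute constant. A second fit reproduces the optimal dividend value within $C\sqrt{\log n/n}$, whether or not a barrier strategy is optimal. This error is measured as a shift of the initial capital, in the natural units of the model. An example with constant claims shows that neither order can be improved by any phase-type fit.

**Key words:** De Finetti's dividend problem; phase-type models; spectrally negative Lévy processes; scale functions; minimax rates

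## 1. Introduction

The dividend problem of de Finetti (1957) asks for the largest expected discounted amount that a company can distribute before it is ruined. When the surplus is a spectrally negative Lévy process, Avram et al. (2007) expressed the value of a barrier strategy through the scale function, and Loeffen (2008) found conditions for such a strategy to be optimal. In general several bands are needed (Azcue and Muler, 2005; Avram et al., 2015).

Scale functions are seldom explicit, but they are for phase-type jumps; see Ivanovs (2021) and Angtuncio Hernández and Peralta (2026) for recent formulas. Processes with such jumps are dense (Asmussen et al., 2004), and Egami and Yamazaki (2010, 2014) deduced that their scale functions approximate a general one. That result has no rate. The accompanying result for derivatives in the 2010 paper assumes that the exponentially normalized scale functions of the target and of the fits are $C^2$, concave, and of finite slope at zero. The error bounds in that paper concern the truncation of a series for meromorphic processes.

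Later estimates cover particular classes or other schemes. For completely monotone jumps, Hackmann and Kuznetsov (2016) obtained geometric convergence of Laplace exponents under exponential tails, and Vatamidou et al. (2014) bounded the error in ruin probabilities in terms of the load. Sangüesa (2010) and Peralta et al. (2018) gave bounds for Erlang mixtures that depend on the target distribution. Mijatović et al. (2015) found sharp rates for lattice approximations of scale functions, and Cohen and Young (2020) a rate for the diffusion approximation of the dividend value. To our knowledge, the number of phases needed for a general process has not been determined.

This paper determines it in the worst case. We obtain three results.

First, every normalized scale function can be fitted uniformly within $C/\sqrt n$ (Theorem 3.1). The constant does not depend on the process or the discount rate, and no regularity or moment condition is needed. The derivatives converge wherever the target is differentiable.

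Second, an explicit mixed Erlang model reproduces the value function over all admissible strategies, up to a shift of the initial capital of order $\sqrt{\log n/n}$ (Theorem 4.1). The same order holds in the supremum norm, with a model-dependent constant, if the process has a Gaussian part or finitely many jumps per unit time.

Third, both orders are optimal, including the logarithm (Theorem 5.1). Thus the dividend value is strictly harder to fit than the scale function. The lower bounds concern the worst case, and particular processes can be fitted faster. The two upper bounds use different fits.

Several ingredients are borrowed. Erlangization and the factorization of a ladder height into a size-biased claim and a uniform variable are classical, and both are used by Peralta et al. (2018). The smoothing operator behind Theorem 4.1 is the modified Szász operator of Mazhar and Totik (1985). Aldous and Shepp (1987) and O'Cinneide (1991) showed that $n$ phases force a relative spread of order $n^{-1/2}$. We need a local tail version of this fact, and prove it from the loop-erasure decomposition that Norris et al. (2014) used for reversible chains.

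Section 2 collects the facts that we need. Sections 3 and 4 treat the scale function and the value function, and Section 5 gives the lower bounds. The proofs are in the appendix.

## 2. The Dividend Problem and Scale Functions

Throughout, $X$ is a Lévy process without positive jumps that is not the negative of a subordinator. Its Laplace exponent is
$$\psi(s)=\hat\mu s+\tfrac12\sigma^2s^2+\int_0^\infty\big(e^{-sy}-1+sy1_{\{y<1\}}\big)\nu(dy),$$
so that $\nu$ is the measure of the claim sizes. We write $\mathcal A$ for its generator, applied to nonsmooth functions in the sense of distributions, and $\hat g$ for the Laplace transform of $g$.

Fix $q>0$. A strategy is an adapted, nondecreasing, left-continuous process $L^\pi$ that starts at zero and whose lump payments do not exceed the surplus $X-L^\pi$. With $\sigma^\pi$ the first time that the surplus is negative, the value function is
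$$v(x):=\sup_\pi\mathbb E^x\int_0^{\sigma^\pi}e^{-qt}\,dL^\pi_t,\qquad x\ge0.$$
We set $v=0$ on $(-\infty,0)$.

### 2.1. Scale functions

Let $\zeta>0$ solve $\psi(\zeta)=q$. The scale function $W=W^{(q)}$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and satisfies $\hat W=1/(\psi-q)$ on $(\zeta,\infty)$. Thus $(\mathcal A-q)W=\delta_0$. Put
$$F(x):=\psi'(\zeta)e^{-\zeta x}W(x).$$
The following facts are standard; see Kyprianou (2006, Chapter 8), Kyprianou and Surya (2007) and Avram et al. (2007).

**Lemma 2.1.**

1. $F$ is a distribution function on $[0,\infty)$ with Laplace–Stieltjes transform $\psi'(\zeta)s/(\psi(s+\zeta)-q)$. It is subadditive, being a multiple of a renewal function. It is log-concave on $(0,\infty)$, because $F'/F$ is the tail of an excursion height measure.
2. $W'(0+)>0$, and $W'(0+)<\infty$ if $\sigma>0$ or $\nu$ is finite.
3. Starting from $x\le b$, the discounted probability of reaching $b$ before ruin is $W(x)/W(b)$. The $q$-resolvent of $X$ killed at ruin is $R_qg=\hat g(\zeta)W-W*g$.
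4. If $W\in C^1(0,\infty)$, the barrier strategy at $a$ has value $W(x)/W'(a)$ for $0\le x\le a$.

### 2.2. The value function

The next lemma adapts the usual supersolution arguments (Loeffen, 2008; Avram et al., 2015) to our needs.

**Lemma 2.2.**

1. On $[0,\infty)$, the function $v(x)-x$ is nondecreasing with values in $[0,1/\zeta]$, and $v(x)W(y)\ge v(y)W(x)$ for $x\le y$.
2. $(\mathcal A-q)v\le0$ on $(0,\infty)$. For $r>\zeta$, the Taylor coefficients of positive order of $z\mapsto[(\psi-q)\hat v](r(1-z))$ at zero are nonpositive.
3. Let $f\ge0$ be nondecreasing and right-continuous on $\mathbb R$. If $f(x)-x$ is nondecreasing on $[0,\infty)$ and $(\mathcal A-q)f\le0$ on $(0,\infty)$, then $v\le f$.
4. Let $b\ge1/\zeta$. Let $f\ge0$ be nondecreasing and right-continuous on $(-\infty,b]$, with a $C^2$ restriction to $[0,b]$. If $f'\ge1$ and $(\mathcal A-q)f\le0$ on $(0,b)$, then $v(x)\le f(x\wedge b)+(x-b)^+$. In particular, $v$ has slope one beyond $1/\zeta$.

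### 2.3. Phase-type processes and normalization

A phase-type law of order $n$ is the law of the absorption time of a continuous-time Markov chain with $n$ transient states. Let $\mathcal P_n$ be the class of processes as above for which $\nu$ is a nonnegative multiple of a phase-type law of order at most $n$. A Gaussian part is allowed. Quantities attached to $\tilde X\in\mathcal P_n$ carry a tilde and refer to the same discount rate $q$.

Replacing $(X_t,q)$ by $(aX_{bt},bq)$ changes $\zeta$ to $\zeta/a$, $F$ to $F(\cdot/a)$ and $v$ to $av(\cdot/a)$. For the upper bounds we may therefore assume
$$\zeta=1,\qquad\psi'(1)=1.\tag{2.1}$$
Let $U$ be uniform on $(0,1)$, let $\Lambda(dy):=ye^{-y}\nu(dy)$, and let $\omega(y):=\mathbb Ee^{yU}-1$. Under (2.1),
$$\phi(s):=\frac{\psi(s+1)-\psi(1)}s=1+\frac{\sigma^2s}2+\int\mathbb E\big[1-e^{-syU}\big]\Lambda(dy),\tag{2.2}$$
and $F$ has transform $1/\phi$. Taking $s=-1$ gives
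$$q=\psi(1)=1-\frac{\sigma^2}2-\int\omega\,d\Lambda.\tag{2.3}$$

## 3. Phase-Type Fitting of Scale Functions

### 3.1. Construction

Assume (2.1), fix a large integer $M$, and put $\varepsilon=1/M$. The function $G(x):=1/\phi(1/x)$ is a smoothed version of $F$ that is explicit in $\psi$. We use it to distribute the phases among the blocks $B_j=[2^j,2^{j+1}]$, $j\in\mathbb Z$.

Let $m_j$ count the multiples of $\varepsilon$ in $(G(2^j),G(2^{j+1})]$. Choose $j_0$ with $L:=2^{j_0+1}\in[\sqrt M,2\sqrt M)$, and increase $m_{j_0}$ by $M$. Set
$$N_i:=M\sum_jm_j2^{-|i-j|}.$$
Then $\sum m_j\le2M$ and $\sum N_i\le6M^2$. Call $B_i$ *active* if $N_i\ge1$. An active block carries the mesh
$$\{k\Delta_i:\ k_i\le k\le2k_i\},\qquad k_i:=\lceil2N_i\rceil,\quad\Delta_i:=2^i/k_i.$$

We randomize each $y\in(0,L]$ in two stages, using the active blocks with $i\le j_0$.

- Let $T_y$ have mean $y$ and take its values at the two neighbours of $y$ among the mesh points and $0$. If $y$ lies in an active block, both neighbours are taken from the mesh of one such block.
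- Given $T_y=k\Delta_i$, let $Y_y$ be gamma distributed with shape $k$ and scale $\Delta_i$. Put $Y_y=0$ if $T_y=0$.

Thus $\mathbb EY_y=y$. Let $\gamma$ be the largest number in $[0,1]$ for which
$$\rho:=1-q-\gamma\Big(\frac{\sigma^2}2+\int_{(0,L]}\mathbb E\omega(Y_y)\,\Lambda(dy)\Big)\ge0.$$
Define on $(0,\infty)$ the measure
$$\tilde\Lambda:=\gamma\int_{(0,L]}\mathbb P(Y_y\in\cdot)\,\Lambda(dy)+\varepsilon\,\mathrm{Gamma}(\text{shape }2,\text{ rate }1+\varepsilon/\rho),\tag{3.1}$$
where the last term is omitted if $\rho=0$. The fitted process has $\tilde\sigma^2=\gamma\sigma^2$, $\tilde\nu(dy)=y^{-1}e^y\tilde\Lambda(dy)$, and the drift for which $\tilde\psi'(1)=1$.

### 3.2. Error bounds

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every $X$, $q>0$ and $n\ge1$, there is $\tilde X\in\mathcal P_n$ such that $\tilde\zeta=\zeta$, $\tilde\psi'(\zeta)=\psi'(\zeta)$ and*
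$$|\tilde W(x)-W(x)|\le\frac C{\sqrt n}\,\frac{e^{\zeta x}}{\psi'(\zeta)},\qquad x\ge0.$$

Since $W(x)\sim e^{\zeta x}/\psi'(\zeta)$, this also bounds the relative error at infinity. Convergence of the derivatives requires no further hypothesis.

**Corollary 3.1.** *For these fits, $\tilde W'(x)\to W'(x)$ as $n\to\infty$ at every $x>0$ where $W$ is differentiable. The convergence is locally uniform on every open subinterval of $(0,\infty)$ on which $W$ is differentiable.*

Without discounting, we obtain a bound that involves neither the claim distribution nor the safety loading.

**Corollary 3.2.** *If $\psi'(0+)>0$, then for each $n$ some $\tilde X\in\mathcal P_n$ has the same mean as $X$ and a ruin probability within $C/\sqrt n$ of that of $X$ at every initial capital. The constant $C$ is absolute.*

## 4. Phase-Type Fitting of the Value Function

We compare value functions by the extra initial capital that compensates for a change of model:
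$$d(v,\tilde v):=\inf\{\delta>0:\ v(x)\le\tilde v(x+\delta)\text{ and }\tilde v(x)\le v(x+\delta)\text{ for all }x\ge0\}.$$
Both functions have slope at least one, so $d(v,\tilde v)\le\sup|v-\tilde v|$.

For $n>4$ put $r:=n\zeta/4$, and expand
$$\psi(r(1-z))-q=\sum_{j\ge0}a_jz^j.\tag{4.1}$$
Write $\pi_k(x):=e^{-rx}(rx)^k/k!$. Then $a_0>0$, $\sum_ja_j=-q$, and
$$a_j=\int\pi_j\,d\nu+\tfrac12\sigma^2r^21_{\{j=2\}}\ge0,\qquad j\ge2.$$
Let $\Gamma_k$ be the sum of $k$ independent exponential variables of rate $r$. The fitted process $\tilde X$ is the Cramér–Lundberg process with premium rate $\tilde\mu=a_0/r$ in which claims distributed as $\Gamma_{(j-1)\wedge n}$ arrive at rate $a_j$, $j\ge2$. It belongs to $\mathcal P_n$.

**Theorem 4.1.** *There are absolute constants $C$ and $n_0$ such that, for every $X$, $q>0$ and $n\ge n_0$, this process satisfies*
$$d(v,\tilde v)\le\frac C\zeta\sqrt{\frac{\log n}n}.$$

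Nothing is assumed about the form of the optimal strategy in either model. The theorem compares the optimal values; it does not compare the strategies.

**Corollary 4.1.** *For fixed $X$, $q$ and $x_0>0$, the same fits satisfy $\sup_{x\ge x_0}|\tilde v(x)-v(x)|=O(\sqrt{\log n/n})$. If $\sigma>0$ or $\nu$ is finite, one may take $x_0=0$.*

## 5. An Example with Constant Claims

Let the premium rate be one, and let claims of size one arrive at rate $\lambda$. Take
$$\lambda=0.36,\qquad q=0.14.\tag{5.1}$$
Put $\alpha:=\lambda+q=\frac12$, $v_0:=(\alpha e^\alpha-\lambda)^{-1}=2.153\ldots$, $\theta:=\lambda v_0=0.7752\ldots$, and
$$D(t):=\alpha t-\theta(e^{\alpha t}-1).$$

**Proposition 5.1.** *In this model there is $\tau\in(0,1)$ with $D(\tau)>0$ such that it is optimal to pay dividends on $[1,1+\tau)\cup[2,\infty)$. The function $v$ is Lipschitz and piecewise smooth on $[0,\infty)$, and*

- *$v(x)=v_0e^{\alpha x}$ on $[0,1]$;*
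- *$v'(x)=1$ and $(\mathcal A-q)v(x)=-D(x-1)$ on $(1,1+\tau)$;*
- *$(\mathcal A-q)v=0$ on $(1+\tau,2)$.*

An accurate fit must concentrate its claims near one. To reproduce both bands, it must also make claims slightly larger than one very rare. The next lemma limits how well $n$ phases can do this.

**Lemma 5.1.** *For $a,t,p>0$ there are $c,C,\delta_*>0$ with the following property. If $Z$ is phase-type of order at most $n$, $0<\delta\le\delta_*$ and $\mathbb P(|Z-a|\le\delta)\ge p$, then*
$$\mathbb P(Z\le a/2)+\mathbb P(a+\delta<Z\le a+t)\ge ce^{-Cn\delta^2}.$$

**Theorem 5.1.** *For the model (5.1) there is $c>0$ such that, for every $n\ge2$ and every $\tilde X\in\mathcal P_n$,*
$$\sup_{0\le x\le2}|\tilde W(x)-W(x)|\ge\frac c{\sqrt n},\qquad d(v,\tilde v)\ge c\sqrt{\frac{\log n}n}.$$

Together with Theorems 3.1 and 4.1, this gives the exact worst-case orders.

**Corollary 5.1.** *As $n\to\infty$,*
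$$\sup_{X,q}\ \inf_{\tilde X\in\mathcal P_n}\ \sup_{x\ge0}\ \psi'(\zeta)e^{-\zeta x}|\tilde W(x)-W(x)|\asymp\frac1{\sqrt n},\qquad\sup_{X,q}\ \inf_{\tilde X\in\mathcal P_n}\zeta\,d(v,\tilde v)\asymp\sqrt{\frac{\log n}n}.$$

The supremum-norm rate of Corollary 4.1 with $x_0=0$ is also optimal, by the same example.

## Appendix A. Proofs

The constants $c,C>0$ may change from line to line. They are absolute in Sections A.2 and A.3.

### A.1. Proof of Lemma 2.2

(1) Immediate payments give $v(x)\ge x$ and the monotonicity of $v(x)-x$. Before ruin, $L^\pi_t\le\sup_{s\le t}X_s$. For $X_0=0$, this supremum at an independent exponential time of rate $q$ has mean $1/\zeta$. Hence $v(x)\le x+1/\zeta$. Waiting until the surplus reaches $y$ gives the last inequality. It follows that $v$ is continuous on $(0,\infty)$, and on $[0,\infty)$ if $W(0)>0$.

(2) One may pay nothing up to any fixed time. Therefore $pR_{q+p}v\le v$ for $p>0$, and $g_p:=p(v-pR_{q+p}v)\ge0$. The resolvent identity gives $R_qg_p=pR_{q+p}v$, which tends to $v$ on $(0,\infty)$ as $p\to\infty$. By Lemma 2.1(3),
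$$(\mathcal A-q)R_qg_p=\hat g_p(\zeta)\delta_0-g_p,\qquad(\psi-q)\widehat{R_qg_p}=\hat g_p(\zeta)-\hat g_p.$$
Both assertions thus hold for $R_qg_p$. They pass to $v$ by dominated convergence.

(3) Let $f_h(x)=\int f(x+u)\chi_h(u)\,du$, where $\chi_h$ is a smooth probability density with compact support in $(0,h)$. Then $f_h$ is smooth and nonnegative, with $f_h'\ge1$ and $(\mathcal A-q)f_h\le0$ on $[0,\infty)$. By Itô's formula, for any strategy, the discounted value of $f_h$ at the surplus plus the discounted dividends is a nonnegative local supermartingale up to ruin. Hence $v\le f_h$. Let $h\downarrow0$.

(4) Put $\bar f(x)=f(x\wedge b)+(x-b)^+$. For $x>b$ we have
$$\bar f(z)\le\bar f(x)+\frac{e^{\zeta(z-x)}-1}\zeta,\qquad z\in\mathbb R,$$
with equality at $z=x$. For $z\ge0$ this follows from $\bar f(z)-\bar f(x)\le z-x$. For $z<0$ it follows from $\bar f(z)\le f(0)\le\bar f(x)-1/\zeta$. Consequently $\mathcal A\bar f(x)\le q/\zeta\le q\bar f(x)$.

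The kink at $b$ adds only the nonpositive atom $\frac12\sigma^2(1-f'(b))\delta_b$ to $\mathcal A\bar f$. Hence (3) applies to $\bar f$. For the last assertion, take for $f$ the mollification of $v$ used in (3), and let $h\downarrow0$. ∎

### A.2. Proof of Theorem 3.1 and its corollaries

Assume (2.1). For bounded $n$, take Brownian motion with drift, with $\tilde\sigma^2=2(1-q)$ and $\tilde\psi'(1)=1$, and use $|\tilde F-F|\le1$. We may therefore assume that $M$ is large. It suffices to show that the construction uses at most $36M^2+1$ phases, has $\tilde\psi(1)=q$, and satisfies $\sup|\tilde F-F|\le C\varepsilon$.

**Step 1: estimates for the randomization.** Call $B_j$ *marked* if $m_j\ge1$. For $x$ in a marked block $B_j$, put $N=Mm_j$. We claim that
$$|T_y-y|\le\frac{Cx}N,\qquad\text{scale of }Y_y\le\frac{Cx}N,\qquad\operatorname{Var}Y_y\le\frac{Cxy}N\qquad(y\le2x\wedge L),\tag{A.1}$$
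$$\mathbb E\frac1{Y_y}-\frac1y\le\frac4{xN}\qquad(2x<y\le L).\tag{A.2}$$

We have $N_i\ge N2^{-|i-j|}$. Hence an active block with $i\le j+2$ has $\Delta_i\le8x/N$, and an inactive block has $2^{|i-j|}>N$. Every gap in the union of the active blocks therefore lies in $(0,2x/N)$ or in $(xN/2,\infty)$. This gives the first two bounds in (A.1). If $t_-\le y\le t_+$ are the neighbours of $y$ and $\Delta$ is the scale attached to $T_y$, then
$$\operatorname{Var}Y_y=(y-t_-)(t_+-y)+\mathbb E[T_y\Delta],$$
which gives the third.

For (A.2), note that $\mathbb E[1/Y_y\mid T_y]=1/(T_y-\Delta)\le2/T_y$. In a gap this is at most $4/(xN)$. In an active block $B_i$ with $i>j$,
$$\frac1{T_y-\Delta_i}-\frac1y\le\frac{4\Delta_i}{4^i}\le\frac2{2^iN_i}\le\frac4{xN}.$$

**Step 2: the fitted process.** Apply (A.1) with $j=j_0$ and $x=L$, so that $N\ge M^2$. All scales, and all distances $|T_y-y|$, are at most $\bar\Delta:=CL/M^2$. Moreover $L\bar\Delta\le C\varepsilon$. The moment generating function of the gamma law gives
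$$\mathbb E[\omega(Y_y)\mid T_y]\le\omega\big(T_y/(1-\bar\Delta)\big).$$
The function $\omega(t)/t=\int_0^1(1-u)e^{ut}du$ has logarithmic derivative in $[0,1]$, and $T_y/(1-\bar\Delta)\le y+C\varepsilon$. Since $\mathbb ET_y=y$, we get $\mathbb E\omega(Y_y)\le(1+C\varepsilon)\omega(y)$. By (2.3), $\gamma\ge1-C\varepsilon$.

The integral of $\omega$ against the gamma law of shape $2$ and rate $\beta>1$ is $1/(\beta-1)$. Formula (2.3), applied to $\tilde X$, thus gives $\tilde\psi(1)=q$.

The measure $\tilde\Lambda$ is finite, because $\mathbb P(T_y>0)$ is proportional to $y$ near zero. Multiplication by $y^{-1}e^y$ turns a gamma density of shape $k\ge2$ and rate $\beta>1$ into a multiple of the gamma density of shape $k-1$ and rate $\beta-1$. The block $B_i$ therefore needs a single chain of at most $2k_i\le6N_i$ phases. The last term of (3.1) needs one phase. The total is at most $36M^2+1$.

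**Step 3: coupling.** Let $(t_i,y_i)$ be a Poisson process of intensity $dt\times\Lambda$. Let the $U_i$ be uniform and $\mathbf e$ standard exponential, all independent. By (2.2), $F$ is the distribution function of
$$S=\tfrac12\sigma^2\mathbf e+\sum_{t_i\le\mathbf e}y_iU_i.$$
Define $S^*$ by replacing each $y_i\le L$ by an independent copy of $Y_{y_i}$, and let $F^*$ be its distribution function.

To pass from $F^*$ to $\tilde F$, we delete the terms with $y_i>L$, replace $\mathbf e$ by $\gamma\mathbf e$, and add the jumps from the last term of (3.1). By (2.3), $\Lambda(L,\infty)\le1/\omega(L)\le6/L^2\le6\varepsilon$. Each of the three operations thus costs at most $C\varepsilon$ in total variation. It remains to compare $F^*$ with $F$.

**Step 4: marked blocks.** Let $x$, $j$ and $N$ be as in Step 1. For $u\in[x/2,2x]$, log-concavity and subadditivity give
$$F'(u)\le\frac{4F(u)}x\log\frac{F(x/2)}{F(x/4)}\le\frac{32}x\big(F(x/2)-F(x/4)\big).$$
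Since $G(x)=\mathbb Ee^{-S/x}$, the last difference is at most $C(G(2^{j+1})-G(2^j))\le C\varepsilon(m_j+1)$. Therefore
$$F'\le C\varepsilon m_j/x\quad\text{on }[x/2,2x].\tag{A.3}$$

Let $S'$ be obtained from $S$ by replacing only the $y_i\le2x\wedge L$. Given $\mathbf e$ and all $(t_i,y_i,U_i)$, the difference $S'-S$ has mean zero and variance at most $CxS/N$, by (A.1). We have $xS/(S-x)^2\le2$ unless $S\in[x/2,2x]$. Chebyshev's inequality and (A.3) yield
$$|\mathbb P(S'\le x)-F(x)|\le\mathbb E\Big[1\wedge\frac{CxS}{N(S-x)^2}\Big]\le\frac CN+\frac{C\varepsilon m_j}{\sqrt N}\le C\varepsilon.$$
The last step uses $N=Mm_j$ and $m_j\le2M$.

Now let $2x<y\le L$ and $Y=Y_y$. On $(0,x]$, the densities of $yU$ and $YU$ are $1/y$ and $u\mapsto\mathbb E[Y^{-1};Y>u]$. Their $L^1$ distance there is at most
$$x\Big(\mathbb E\frac1Y-\frac1y\Big)+\mathbb E\frac{(x-Y)^+}Y\le5x\Big(\mathbb E\frac1Y-\frac1y\Big)\le C\varepsilon.$$
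Here we used $(x-Y)^+\le4x(y-Y)^2/y^2$, the identity $\mathbb E[(y-Y)^2/(y^2Y)]=\mathbb E[1/Y]-1/y$, and (A.2). Hence $yU$ and $YU$ can be coupled so that, with probability at least $1-C\varepsilon$, they are equal or both exceed $x$.

Use this coupling independently for the points with $y_i>2x$, leaving those with $y_i>L$ unchanged. Inspect these points in time order, up to the first one with $y_iU_i>x$. The expected number of inspections is at most two. Unless the coupling fails at one of them, the events $\{S'\le x\}$ and $\{S^*\le x\}$ coincide. Thus $|F^*-F|\le C\varepsilon$ on every marked block.

**Step 5: the other blocks.** Let $[a,b]$ be the closure of a maximal run of unmarked blocks, with $0\le2a\le b\le\infty$. Then $G(b)-G(a)\le\varepsilon$, where $G(0)=F(0)$ and $G(\infty)=1$. For $s\in(a,b]$ we have $e^{-s/b}-e^{-s/a}\ge1/5$. Hence $F(b)-F(a)\le5\varepsilon$.

Step 4 applies at each endpoint that lies in $(0,\infty)$. Also $F^*(0)\ge F(0)$, because $S=0$ forces $S^*=0$. Monotonicity gives $|F^*-F|\le C\varepsilon$ on $[a,b]$, and the theorem follows. ∎

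*Proof of Corollary 3.1.* The concave functions $\log\tilde W$ converge pointwise to $\log W$ on $(0,\infty)$. Their derivatives then converge at each point of differentiability of the limit, and locally uniformly on intervals of differentiability (Rockafellar, 1970, Theorems 24.5 and 25.7). ∎

*Proof of Corollary 3.2.* Scale time so that $\psi'(0+)=1$. The survival probability has transform $1/\phi$, where $\phi(s)=\psi(s)/s$ has the form (2.2) with $\Lambda(dy)=y\nu(dy)$. It is again subadditive and log-concave. Take for $L$ any power of two with $\Lambda(L,\infty)\le\varepsilon$. Put $\gamma=1$, omit the last term of (3.1), and set $\tilde\nu(dy)=y^{-1}\tilde\Lambda(dy)$ and $\tilde\psi'(0+)=1$. The phase count and Steps 1, 3, 4 and 5 apply as before. ∎

### A.3. Proof of Theorem 4.1

Assume (2.1), so that $r=n/4$, and let $n$ be large. Let $\mathcal B$ be the generator of the fitted process without truncation, that is, with claims $\Gamma_{j-1}$:
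$$(\mathcal B-q)f=\frac{a_0}rf'+(a_0+a_1)f+\sum_{j\ge2}a_j\,\mathbb Ef(\cdot-\Gamma_{j-1}).\tag{A.4}$$
We turn each value function into a supersolution for the other model.

**Step 1: preliminary bounds.** By (2.2), (2.3) and $\omega(y)\ge y/2$, we have $\phi(s)\le1+s$ for $s\ge0$. Hence $\tilde\mu\le\phi(r-1)\le r$.

By (4.1), the symbol of $\mathcal B-q$ is $(1+s/r)\big(\psi(rs/(r+s))-q\big)$. It is negative at $s=1$, so
$$\tilde\mu<q+\sum_{j\ge2}a_j\,\mathbb E\big[1-e^{-\Gamma_{j-1}}\big].$$
Now $(1-e^{-y})/2\le1-e^{-y/2}$ and $\mathbb E[1-e^{-\Gamma_n/2}]=1-(1+2/n)^{-n}\ge\frac12$. It follows that $\tilde\psi(\frac12)\le q$, so that $\tilde\zeta\ge\frac12$.

Let $P_u$ be Poisson with mean $ru$, independent of $(\Gamma_k)$. Put $K_u=\Gamma_{P_u}$ and $K_u^+=\Gamma_{P_u+1}$. Then $\log\mathbb Ee^{s(K_u-u)}=us^2/(r-s)$ for $s<r$. The density of $K_u^+$ satisfies
$$p_u(y)=r\sum_k\pi_k(u)\pi_k(y)\le re^{-r(\sqrt y-\sqrt u)^2}.$$
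By Chernoff's bound, we can choose $\delta=C\sqrt{\log n/n}\le1$ such that
$$\mathbb P(K_u<u-\delta)+\mathbb P(K_u^+>u+\delta)\le n^{-4}\quad(u\le2),\qquad p_u(1+\delta)\le n^{-4}\quad(u\le1).\tag{A.5}$$

**Step 2: an upper bound for $\tilde v$.** Let $h_k=\mathbb Ev(\Gamma_{k+1})$, and put
$$f(x)=\mathbb Ev(K_x^+)=\sum_kh_k\pi_k(x),\qquad x\ge0,$$
with $f=0$ on $(-\infty,0)$. With $\pi_{-1}=0$, we have $\pi_k'=r(\pi_{k-1}-\pi_k)$. Since $h_{k+1}-h_k\ge1/r$, this gives $f'\ge1$.

Extend $\pi_k$ by zero to the negative half-line. Then $\mathbb E\pi_k(x-\Gamma_j)=\pi_{k+j}(x)$, and (A.4) gives
$$(\mathcal B-q)f=\sum_{l\ge1}\pi_{l-1}\sum_{j=0}^la_jh_{l-j}\qquad\text{on }(0,\infty).$$
Because $\sum h_kz^k=r\hat v(r(1-z))$, the inner sums are nonpositive by Lemma 2.2(2).

It remains to account for the truncation. Put $\lambda_n=\sum_{j>n+1}a_j$. We have $f\le4$ on $[0,2]$, and $\mathbb P(\Gamma_n\le2)\le4/n$ by Chebyshev's inequality. Hence, on $(0,2)$,
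$$(\tilde{\mathcal A}-q)f\le16\lambda_n/n,\qquad(\tilde{\mathcal A}-q)1_{[0,\infty)}\le-\lambda_n/2.$$
Lemma 2.2(4) therefore applies to $\tilde X$, with $b=2$ and the function $f+(32/n)1_{[0,\infty)}$.

By (A.5), the bound $v(y)\le y+1$ and the Cauchy–Schwarz inequality, $f(x)\le v(x+\delta)+Cn^{-2}$ on $[0,2]$. As $v$ has slope at least one,
$$\tilde v(x)\le v(x+\delta)+C/n\le v(x+2\delta),\qquad x\ge0.$$

**Step 3: an upper bound for $v$.** We now run the smoothing downwards from the level $B=1+\delta$. Put $u_k=\mathbb E\tilde v(B-\Gamma_k)$ and
$$g(x)=\mathbb E\tilde v(B-K_{1-x})=\sum_ku_k\pi_k(1-x),\qquad x\le1.$$
The function $g$ is nonnegative and nondecreasing. The $u_k$ decay faster than geometrically, which justifies the termwise operations below. Since $\mathbb P(\Gamma_k\le t)-\mathbb P(\Gamma_{k+1}\le t)=\pi_k(t)$,
$$r(u_k-u_{k+1})=\int_{[0,B]}r\pi_k(B-x)\,d\tilde v(x)\ge\mathbb P(\Gamma_{k+1}\le B).\tag{A.6}$$
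Hence $g'(x)\ge\mathbb P(K^+_{1-x}\le B)\ge1-n^{-4}$ on $[0,1]$.

As $\tilde v$ is nondecreasing, Lemma 2.2(2) gives the following inequality between measures on $\mathbb R$:
$$(\mathcal B-q)\tilde v\le(\tilde{\mathcal A}-q)\tilde v\le\tilde\mu\,\tilde v(0)\,\delta_0\le2r\delta_0.$$
Integrate $r\pi_k(B-\cdot)$ against both sides. By (A.4) and (A.6),
$$\sum_{j\ge0}a_ju_{k+j}\le2r^2\pi_k(B).$$

Next, $\sum_kz^k\pi_k(1-x)=e^{r(1-z)(x-1)}$. By (4.1), the operator $\mathcal A-q$ thus maps $\pi_k(1-\cdot)$ to $\sum_{j\le k}a_j\pi_{k-j}(1-\cdot)$ on $(-\infty,1)$. For $0<x<1$ we conclude that
$$(\mathcal A-q)g(x)=\sum_k\pi_k(1-x)\sum_ja_ju_{k+j}\le2r\,p_{1-x}(B)\le n^{-2}.$$

The function $(2-x)e^x$ is positive and nondecreasing for $x\le1$, and $\mathcal A-q$ maps it to $-e^x$, by (2.1). So Lemma 2.2(4) applies to $X$, with $b=1$ and the function
$$\frac{g(x)+n^{-2}(2-x)e^x}{1-n^{-4}}.$$
By (A.5) and $\tilde v(B)\le4$, we have $g(x)\le\tilde v(x+2\delta)+4n^{-4}$ on $[0,1]$. Therefore $v(x)\le\tilde v(x+3\delta)$ for all $x\ge0$. ∎

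### A.4. Proof of Corollary 4.1

Since $W'\ge\zeta W$ and $W'(0+)>0$, we have $w_*:=\inf_{x>0}W'(x)>0$. Lemma 2.2(3) gives $v\le W/w_*$. Lemma 2.2(1) then gives
$$v(y)-v(x)\le\big(W(y)-W(x)\big)/w_*,\qquad0\le x\le y.$$
Also, $v$ has slope one beyond $1/\zeta$. Hence $v$ is Lipschitz away from zero, and on $[0,\infty)$ if $W'(0+)<\infty$.

By Theorem 4.1, $v(x-\delta)\le\tilde v(x)\le v(x+\delta)$ for some $\delta=O(\sqrt{\log n/n})$. This proves the first claim. It proves the second when $\sigma>0$, because $v(0)=0$ in that case.

If $\sigma=0$ and $\nu$ is finite, we still need a lower bound on $[0,\delta]$. Here $\tilde\mu$ tends to the premium rate of $X$, and the fitted claim rate is at most $\nu(0,\infty)$. Waiting for a claim-free period of length $\delta/\tilde\mu$ gives
$$\tilde v(x)\ge(1-O(\delta))\,\tilde v(x+\delta)\ge(1-O(\delta))\,v(x).\qquad∎$$

### A.5. Proof of Proposition 5.1

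The function $D$ is strictly concave, with $D(0)=0<D'(0)$ and $D(1)=-0.0029\ldots<0$. Let $t_0\in(0,1)$ be its positive zero. For $\tau\in[0,t_0]$, put
$$p_\tau(t)=e^{\alpha t}\Big(1-\theta\alpha t-\alpha\int_0^\tau e^{-\alpha u}D(u)\,du\Big).$$
Then $p_\tau'=\alpha p_\tau-\alpha\theta e^{\alpha t}$ and $p_\tau(\tau)=1+D(\tau)$. The derivative $p_\tau'$ changes sign once, from positive to negative.

We have $p_0(1)=1.009\ldots>1$. On the other hand, $p_{t_0}(t_0)=1$ and $p_{t_0}'(t_0)=D'(t_0)<0$, so $p_{t_0}(1)<1$. Choose $\tau\in(0,t_0)$ with $p_\tau(1)=1$. On $[\tau,1]$,
$$1\le p_\tau\le\max p_0=\theta e^{1/\theta-1}<1.04<\alpha/\lambda.$$

Let $f$ vanish on $(-\infty,0)$ and equal $v_0e^{\alpha x}$ on $[0,1]$. Extend it continuously, with $f'(x)=p_\tau(x-1)$ on $(1+\tau,2)$ and $f'=1$ on the rest of $(1,\infty)$. Since $\alpha v_0>1$, we have $f'\ge1$ on $(0,\infty)$.

Consider $(\mathcal A-q)f(x)=f'(x)-\alpha f(x)+\lambda f(x-1)$. It vanishes on $(0,1)$. It equals $-D(x-1)\le0$ on $(1,1+\tau)$, because $\alpha f(1)=1+\theta$. It vanishes on $(1+\tau,2)$ by the two identities for $p_\tau$. Beyond $2$ it starts from zero and has derivative $-\alpha+\lambda f'(x-1)<0$. Hence $v\le f$ by Lemma 2.2(3).

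The stated strategy pays down to $1$ from $(1,1+\tau)$, pays down to $2$ from above, and pays out the premium at $1$ and $2$. It pays only where the right derivative of $f$ is one, and it spends time only where $(\mathcal A-q)f=0$. By Dynkin's formula its value is $f$. Thus $v=f$. ∎

### A.6. Proof of Lemma 5.1

We first show that
$$Z\overset d=\sum_{i=1}^nH_i(\mathbf e_i),\tag{A.7}$$
where the $H_i$ are independent subordinators, possibly zero, given a random index $I$. The $\mathbf e_i$ are independent standard exponential variables, independent of $I$ and the $H_i$.

Condition on the initial state, and measure time by the occupation of that state. The excursions that return to it form a Poisson process, and the final departure occurs at an independent exponential time. The real time of the final departure therefore has the form $H_1(\mathbf e_1)$. The remaining time is independent of it. It is either zero or the absorption time of the chain conditioned to avoid the initial state, which is a Markov chain with at most $n-1$ transient states. Induction gives (A.7).

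Put $H(s)=\sum_iH_i(s\mathbf e_i)$. Given $I$ and $(\mathbf e_i)$, this is a subordinator. With probability at least $p/2$, the conditional probability of $|H(1)-a|\le\delta$ is at least $p/2$. Fix such an outcome.

We use the Kolmogorov–Rogozin inequality in its infinitely divisible form (Petrov, 1975, Chapter III). It states that if a law with Lévy measure $\Pi$ gives mass $p'$ to an interval of length $\ell$, then $\Pi(|y|>\ell)\le C/p'^2$. Hence the jumps of $H$ that exceed $2\delta$ have rate at most $C_1=C_1(p)$.

Let $H^0$ be $H$ without these jumps, and let $m=\mathbb EH^0(1)$. Then $\operatorname{Var}H^0(s)\le2\delta sm$. For small $\delta$, Chebyshev's inequality and $\mathbb P(H^0(1)\le2a)\ge p/2$ force $m\le4a$. Put $\vartheta=64\delta/a$. There are two cases.

- If $m\le a/4$, Markov's inequality gives $\mathbb P(H(1)\le a/2)\ge e^{-C_1}/2$.
- If $m>a/4$, Chebyshev's inequality gives $|H^0(\vartheta)-\vartheta m|<\vartheta m/2$ with probability at least $\frac12$. Hence $H(\vartheta)\in(8\delta,384\delta]$ with probability at least $e^{-C_1}/2$. By independence of increments, $\mathbb P(a+\delta<H(1+\vartheta)\le a+t)\ge pe^{-C_1}/4$ for small $\delta$.

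Removing the conditioning, we obtain
$$\mathbb P(Z\le a/2)+\mathbb P(a+\delta<H(1+\vartheta)\le a+t)\ge c.$$
The density of the law of $((1+\vartheta)\mathbf e_i)_{i\le n}$ with respect to that of $(\mathbf e_i)_{i\le n}$ has second moment $(1-\vartheta^2)^{-n}$. By the Cauchy–Schwarz inequality, the second probability is at most
$$(1-\vartheta^2)^{-n/2}\,\mathbb P(a+\delta<Z\le a+t)^{1/2}.$$
The lemma follows. ∎

### A.7. Proof of Theorem 5.1

All constants here are independent of $n$ and $\tilde X$. Put $\eta=(1-\tau)/4$. Let $\mathcal L$ be a positive multiple of $\tilde{\mathcal A}-q$, and absorb the multiple into $\tilde\sigma^2$ and $\tilde\nu$. Write
$$\mathcal Lg=\mu g'+\mathcal Sg-\kappa g+\int_{(1-\eta,\infty)}g(\cdot-y)\,\tilde\nu(dy),$$
$$\mathcal Sg=\tfrac12\tilde\sigma^2g''+\int_{(0,1-\eta]}\big(g(\cdot-y)-g+yg'\big)\,\tilde\nu(dy).$$
Here $\kappa>\tilde\nu(1-\eta,\infty)$. Set
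$$V=\tilde\sigma^2+\int_{(0,1-\eta]}y^2\,\tilde\nu(dy),\qquad Q(x)=\int_{(1-\eta,x]}e^{-\alpha(y-1)}\,\tilde\nu(dy).$$
Choose the multiple so that $|\mu|+V+\kappa=1+\alpha$. Note that $\mathcal Sg$ is the convolution of $g''$ with a measure of mass $V/2$ on $[0,1-\eta]$.

The next lemma recovers the fitted coefficients from an accurate fit.

**Lemma A.1.** *Let $f$ be $v$ or $v_0W$, and let $\varepsilon>0$ be small. Suppose that $\tilde f$ is nondecreasing, is a multiple of $\tilde W$ on $(-\infty,1-\eta/4]$, and satisfies $|\tilde f-f|\le C\varepsilon$ on $[\varepsilon,2]$. Then*
$$V+|\mu-1|+|\kappa-\alpha|+Q(1-\eta/2)\le C\varepsilon.\tag{A.8}$$
*For an interval $J\subset[1-\eta/2,2-\eta]$, put*
$$I(J)=\int_J\Big[(\mathcal A-q)f(x)+v_0e^{\alpha(x-1)}\big(Q(x)-\lambda1_{\{x\ge1\}}\big)\Big]dx.$$
*Then $I(J)\le C\varepsilon$ if $\mathcal L\tilde f\le0$ inside $J$, and $|I(J)|\le C\varepsilon$ if $\mathcal L\tilde f=0$ inside $J$.*

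*Proof.* In both cases $f=v_0e^{\alpha x}$ on $[0,1]$, and $f'$ has bounded variation on $(0,2)$. We have $\int_{-\infty}^2|\tilde f-f|\le C\varepsilon$, and $\mathcal L\tilde f$ is a multiple of $\delta_0$ on $(-\infty,1-\eta/4)$. Thus $\langle\mathcal Lf,\chi\rangle=O(\varepsilon)$ for each fixed test function $\chi$ on that interval with $\chi(0)=0$.

On $(-\infty,1)$,
$$\mathcal Lf=v_0e^{\alpha x}R(x)1_{\{x>0\}}+\mathrm{const}\cdot\delta_0+\tfrac12\tilde\sigma^2v_0\,\delta_0',\qquad R(x)=\ell-\int_{(x,\infty)}e^{-\alpha y}\,\tilde\nu(dy),$$
where $\ell$ is defined by $\mathcal Le^{\alpha x}=\ell e^{\alpha x}$. The function $R$ is nondecreasing. Testing with nonnegative bumps in $(1-2\eta,1-\eta)$ and $(1-\eta/2,1-\eta/4)$ gives $|R|\le C\varepsilon$ on $[1-\eta,1-\eta/2]$. This bounds $Q(1-\eta/2)$.

Next take $\chi(x)=xe^{-\alpha x}\chi_0(x)$, where $\chi_0$ is supported in $(-1,1-\eta/2)$ and equals one on $[0,1-\eta]$. We obtain
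$$\tfrac12\tilde\sigma^2+\tfrac12\int_{(0,1-\eta]}y^2e^{-\alpha y}\,\tilde\nu(dy)=O(\varepsilon),$$
so that $V=O(\varepsilon)$. Finally, $R(1-\eta)=\alpha\mu-\kappa+O(V)$. Together with $\kappa>0$ and the normalization, this proves (A.8).

The integrand of $I(J)$ is bounded, so we may assume that $J$ is longer than $4\varepsilon$. Take a test function $0\le\chi\le1$ inside $J$ that equals one at distance more than $\varepsilon$ from the endpoints, with $\|\chi'\|_1\le2$ and $\|\chi''\|_1\le C/\varepsilon$. The adjoint $\mathcal S^*\chi$ is supported in $[\eta/2,2]$, and $\|\mathcal S^*\chi\|_1\le V\|\chi''\|_1\le C$.

Use the uniform bound on $\tilde f-f$ for the first three terms of $\mathcal L$, and the $L^1$ bound for the fourth. This gives $\langle\mathcal L(\tilde f-f),\chi\rangle=O(\varepsilon)$. Moreover $\langle\mathcal Sf,\chi\rangle=O(V)$, since $f'$ has bounded variation. On $J$, the fourth term of $\mathcal Lf$ equals $v_0e^{\alpha(x-1)}Q(x)$. By (A.8), $\langle\mathcal L\tilde f,\chi\rangle=I(J)+O(\varepsilon)$. ∎

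In both applications below, $\mathcal L\tilde f\le0$ on $(0,\infty)$, and $(\mathcal A-q)f=0$ on $(0,1)\cup(1+\tau,2)$. Since $Q$ is nondecreasing, the intervals $J=[1-s,1]$ and $J=[1+\tau,2-\eta]$ give
$$Q(1-s)\le C\varepsilon/s\quad(0<s\le\eta/2),\qquad Q(1+\tau)\le\lambda+C\varepsilon.\tag{A.9}$$

Let $Z$ be the excess of a fitted claim over $1-\eta$, given that this excess is positive. It is phase-type of order at most $n$. Also $\tilde\nu(1-\eta,\infty)\le\kappa\le1$. Lemma 5.1, with $(a,t,p)=(\eta,\tau,\lambda/2)$, and (A.8) show that for small $\delta$,
$$\tilde\nu[1-\delta,1+\delta]\ge\frac\lambda2\quad\Longrightarrow\quad\varepsilon+Q(1+\tau)-Q(1+\delta)\ge ce^{-Cn\delta^2}.\tag{A.10}$$
In proving either lower bound we may assume that the error is smaller than a fixed constant.

**The scale function.** Suppose that $|\tilde W-W|\le\varepsilon$ on $[0,2]$. Apply Lemma A.1 with $f=v_0W$ and $\tilde f=v_0\tilde W$. The interval $J=[1,1+s]$ gives $Q(1+s)\ge\lambda-C\varepsilon/s$.

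Take $\delta=K\varepsilon$ with a large constant $K$. By (A.9), the premise of (A.10) holds when $\varepsilon$ is small. Hence
$$C(\varepsilon+1/K)\ge ce^{-CnK^2\varepsilon^2},$$
with $c$ and $C$ independent of $K$. For large $K$ and small $\varepsilon$, the left side is below $c/2$. Thus $n\varepsilon^2$ is bounded away from zero.

**The value function.** Let $\varepsilon>d(v,\tilde v)$ be small. Then $v(x-\varepsilon)\le\tilde v(x)\le v(x+\varepsilon)$.

The function $\tilde W$ is an exponential polynomial on $[0,\infty)$, and its derivative is positive and tends to infinity. Let $a\ge0$ minimize $\tilde W'$, and put $w=\tilde W/\tilde W'(a)$. By Lemmas 2.1(4) and 2.2(3), $\tilde v\le w$, with equality on $[0,a]$.

*Step 1: $a\ge1-C\varepsilon$.* Suppose that $a<1$. Choose $a'\in(a,1)$ so close to $a$ that $a'<a+\varepsilon$, $w'(a')\le1+\varepsilon$ and $A:=w(a')\le w(a)+\varepsilon$. Log-concavity gives
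$$w(a'+u)\le Ae^{(1+\varepsilon)u/A},\qquad u\ge0.\tag{A.11}$$
In particular, $w(A)\le3A$. From $v_0\le\tilde v(\varepsilon)\le\varepsilon+1/\tilde\zeta$ we get $\tilde\zeta\le1$. Subadditivity of $e^{-\tilde\zeta x}w(x)$ then yields
$$2<v_0\le w(\varepsilon)\le e^\varepsilon(1+\varepsilon/A)\,w(A)\le3e^\varepsilon(A+\varepsilon).$$
Hence $A\ge\frac12$.

Now (A.11) gives $v(a')\le w(a'+\varepsilon)\le A+C\varepsilon$. Also $A\le\tilde v(a)+\varepsilon\le v(a')+C\varepsilon$. Apply (A.11) once more in $v(1)\le w(1+\varepsilon)$, and take logarithms:
$$\alpha(1-a')\le(1-a')/v_0+C\varepsilon.$$
Since $\alpha v_0>1$, the claim follows. Lemma A.1, (A.9) and (A.10) therefore apply with $f=v$ and $\tilde f=\tilde v$.

*Step 2: $a\le1+C\varepsilon$ and $Q(a)\ge\lambda-C\varepsilon$.* Put $t=a-1$. If $t>0$, then $\mathcal L\tilde v=0$ inside $J=[1,1+(t\wedge\tau)]$. Lemma A.1 and (A.9) give $\int_0^{t\wedge\tau}D\le C\varepsilon$. Hence $t<\tau$.

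At the interior minimum $a$ we have $w'(a)=1$ and $w''(a)=0$. Since $w'\ge1$, it follows that $\mathcal Sw(a)\le0$. As $w=\tilde v$ on $[0,a]$,
$$\begin{aligned}0=\mathcal Lw(a)&\le\mu-\kappa\tilde v(a)+\int_{(1-\eta,a]}\tilde v(a-y)\,\tilde\nu(dy)\\&\le1-\alpha v(a)+v_0e^{\alpha t}Q(a)+C\varepsilon.\end{aligned}$$
By Proposition 5.1 and Step 1, $1-\alpha v(a)=-D(t^+)-\theta e^{\alpha t}+O(\varepsilon)$. Therefore
$$v_0e^{\alpha t}\big(Q(a)-\lambda\big)\ge D(t^+)-C\varepsilon.$$
The left side is at most $C\varepsilon$ by (A.9). By concavity, $D(t^+)\ge t^+D(\tau)/\tau\ge0$. This proves both claims.

*Step 3: conclusion.* Take $\delta=K\varepsilon$, with a constant $K$ so large that $a\le1+\delta$ and $Q(1-\delta)\le\lambda/4$. By Step 2 and (A.9), the premise of (A.10) holds, and $Q(1+\tau)-Q(1+\delta)\le C\varepsilon$. Thus
$$\varepsilon\ge ce^{-Cn\varepsilon^2}.$$
Either $Cn\varepsilon^2\ge\frac14\log n$, or this inequality gives $\varepsilon\ge cn^{-1/4}$. In both cases $\varepsilon\ge c\sqrt{\log n/n}$. ∎

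## References

Aldous, D. and Shepp, L. (1987). The least variable phase type distribution is Erlang. *Stochastic Models*, 3.

Angtuncio Hernández, O. and Peralta, O. (2026). Matrix representations for scale functions of spectrally negative Lévy processes with rational jumps. arXiv:2604.08889.

Asmussen, S., Avram, F. and Pistorius, M. R. (2004). Russian and American put options under exponential phase-type Lévy models. *Stochastic Process. Appl.*, 109.

Avram, F., Palmowski, Z. and Pistorius, M. R. (2007). On the optimal dividend problem for a spectrally negative Lévy process. *Ann. Appl. Probab.*, 17.

Avram, F., Palmowski, Z. and Pistorius, M. R. (2015). On Gerber–Shiu functions and optimal dividend distribution for a Lévy risk process in the presence of a penalty function. *Ann. Appl. Probab.*, 25.

Azcue, P. and Muler, N. (2005). Optimal reinsurance and dividend distribution policies in the Cramér–Lundberg model. *Math. Finance*, 15.

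Cohen, A. and Young, V. R. (2020). Optimal dividend problem: asymptotic analysis. arXiv:2007.10834.

de Finetti, B. (1957). Su un'impostazione alternativa della teoria collettiva del rischio. *Trans. XVth International Congress of Actuaries*, 2.

Egami, M. and Yamazaki, K. (2010). Solving optimal dividend problems via phase-type fitting approximation of scale functions. arXiv:1011.4732.

Egami, M. and Yamazaki, K. (2014). Phase-type fitting of scale functions for spectrally negative Lévy processes. *J. Comput. Appl. Math.*, 264.

Hackmann, D. and Kuznetsov, A. (2016). Approximating Lévy processes with completely monotone jumps. *Ann. Appl. Probab.*, 26.

Ivanovs, J. (2021). On scale functions for Lévy processes with negative phase-type jumps. *Queueing Systems*, 98.

Kyprianou, A. E. (2006). *Introductory Lectures on Fluctuations of Lévy Processes with Applications*. Springer.

Kyprianou, A. E. and Surya, B. A. (2007). Principles of smooth and continuous fit in the determination of endogenous bankruptcy levels. *Finance Stoch.*, 11.

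Loeffen, R. L. (2008). On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative Lévy processes. *Ann. Appl. Probab.*, 18.

Mazhar, S. M. and Totik, V. (1985). Approximation by modified Szász operators. *Acta Sci. Math. (Szeged)*, 49.

Mijatović, A., Vidmar, M. and Jacka, S. (2015). Markov chain approximations to scale functions of Lévy processes. *Stochastic Process. Appl.*, 125.

Norris, J., Peres, Y. and Zhai, A. (2014). Surprise probabilities in Markov chains. arXiv:1408.0822.

O'Cinneide, C. A. (1991). Phase-type distributions and majorization. *Ann. Appl. Probab.*, 1.

Peralta, O., Rojas-Nandayapa, L., Xie, W. and Yao, H. (2018). Approximation of ruin probabilities via Erlangized scale mixtures. *Insurance Math. Econom.*, 78.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

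Sangüesa, C. (2010). Uniform error bounds for a continuous approximation of non-negative random variables. *Bernoulli*, 16.

Vatamidou, E., Adan, I. J. B. F., Vlasiou, M. and Zwart, B. (2014). On the accuracy of phase-type approximations of heavy-tailed risk models. *Scand. Actuar. J.*
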